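# Tight complexity bounds, under the exponential time hypothesis, for a problem arising in fixed order output feedback design

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the problem of finding positive definite $n\times n$ matrices $X$ and $Y$ with $XY=I$, each subject to a strict linear matrix inequality of order $n$. Fu and Luo proved it NP-hard. We show that a 3-SAT instance with $m$ clauses can be encoded with $n=O(\sqrt m)$. Under the exponential time hypothesis the problem therefore needs time $2^{\Omega(n^2)}$, which matches the standard upper bound. The same holds for $H_\infty$ output feedback with $n$ states and signal dimensions at most $n$, when the controller order is constant or a fixed proper fraction of $n$. These reductions use numbers with polynomially many bits. For the matrix inequality problem with polynomially bounded integer coefficients, the hypothesis gives the lower bound $2^{n^{2-o(1)}}$. Without any hypothesis, the largest number of connected components of the solution set is $2^{\Theta(n^2)}$.

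*Keywords:* Output feedback control; Linear matrix inequality; $H_\infty$ control; Computational complexity; Exponential time hypothesis

## 1. Main result

Let $\mathbb R_s^n$ be the space of real symmetric matrices of order $n$. We study the following problem: *Given affine mappings $L_1,L_2:\mathbb R_s^n\to\mathbb R_s^n$ with rational coefficients, decide whether some positive definite $X,Y$ satisfy*

$$L_1(X)<0,\qquad L_2(Y)<0,\qquad XY=I. \tag{1}$$

We write $\mathcal L$ for the bit length of the input.

Fixed order stabilization and $H_\infty$ control lead to conditions of this form [8, 10]. Fu and Luo [7] proved that (1) is NP-hard, and pointed out that their instances need not come from a control problem. Blondel and Tsitsiklis [4] had proved hardness of static output feedback with bounded gains. Unconstrained static stabilization was shown to be NP-hard in 2026 by Löfberg [12], Ahmadi et al. [1], and Barkai and Shames [2]. Liu [11] proved it complete for the existential theory of the reals.

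These results leave open how the running time must grow with $n$. Problem (1) has $\Theta(n^2)$ unknowns, and general algebraic methods take time exponential in $n^2$. The reduction in [7] stores only $n/2$ Boolean variables. The hard plants in [1, 2, 11, 12] have at most two inputs or a single output, so that [11, Theorem 2] decides them in time $2^{O(n\log n)}\mathcal L^{O(1)}$, where $n$ is the number of states.

The *exponential time hypothesis* (ETH) asserts that, for some $c>0$, 3-SAT with $v$ variables cannot be decided in time $2^{cv}$ times a polynomial. By the sparsification lemma [9], one may replace $v$ by the number of clauses, with a different $c$. As far as we know, the best lower bound that earlier work yields under ETH is $2^{\Omega(n)}$. Our result closes the gap (the proof is in Section 3).

**Theorem 1.**

(a) *Problem (1) can be decided in time $2^{O(n^2)}\mathcal L^{O(1)}$.*

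(b) *A 3-SAT instance with $m$ clauses can be transformed in polynomial time into an equivalent instance of (1) with $n=O(\sqrt m)$. Hence, under ETH, there is $c>0$ such that (1) cannot be decided in time $2^{cn^2}\mathcal L^{O(1)}$.*

(c) *There is also such a transformation with $n\le\sqrt m\,2^{O(\sqrt{\log m})}$ and integer coefficients of magnitude $n^{O(1)}$. Hence, under ETH, these instances cannot be decided in time $2^{O(n^{2-\epsilon})}$ for any $\epsilon>0$.*

(d) *The largest number of connected components of the solution set of (1) is $2^{\Theta(n^2)}$.*

The upper bounds in (a) and (d) are routine. The contribution lies in the lower bounds. Unlike those of [7], the instances in (b) are derived from control problems, and Section 2 gives the corresponding result for fixed order $H_\infty$ design. For comparison with (d), sets of structured stabilizing gains with $2^{\Omega(n)}$ components appear in [5, 6].

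The main tool is Strassen's observation [16, Theorem 6.6] that one matrix product of order $n$ can approximate $\Omega(n^2)$ independent scalar products. We also use frequency separation, which serves in [1, 11, 12] to merge several stability conditions into one. Part (c) uses the constructions of Behrend [3] and Ruzsa and Szemerédi [15].

## 2. Output feedback control and the matrix inequality problem

Consider the plant

$$\begin{aligned}\dot x&=Ax+B_1w+B_2u,\\ z&=C_1x+D_{11}w+D_{12}u,\\ y&=C_2x+D_{21}w\end{aligned}\tag{2}$$

with rational data. We say that it has *size $n$* if it has $n$ states and each of $w,u,z,y$ has at most $n$ components. A controller of order $n_c$ has the form

$$\dot x_c=A_cx_c+B_cy,\qquad u=C_cx_c+D_cy$$

with real coefficients. Let $T$ be the closed-loop transfer matrix from $w$ to $z$. An *$H_\infty$ controller* is an internally stabilizing controller with $\|T\|_\infty<1$.

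Adjoining the controller states to the plant turns the design of order $n_c$ into that of a static gain $u=Ky$ for a plant of size $n+n_c$; see [7, Section 2]. For a static gain, let $(A_K,B_K,C_K,D_K)$ be the closed-loop realization and put

$$\mathcal B(X,K)=\begin{bmatrix}A_K^TX+XA_K&XB_K&C_K^T\\ B_K^TX&-I&D_K^T\\ C_K&D_K&-I\end{bmatrix}.$$

The next lemma is known [8, 10]. The columns of $U_\perp$ form a basis of $\ker U$.

**Lemma 2.** *A static gain $K$ is an $H_\infty$ controller if and only if $\mathcal B(X,K)<0$ for some $X>0$. For given $X>0$ and $Y=X^{-1}$, some $K$ satisfies this inequality if and only if*

$$[C_2\ D_{21}\ 0]_\perp^T\,\mathcal B(X,0)\,[C_2\ D_{21}\ 0]_\perp<0,$$

$$[B_2^T\ 0\ D_{12}^T]_\perp^T\begin{bmatrix}AY+YA^T&B_1&YC_1^T\\ B_1^T&-I&D_{11}^T\\ C_1Y&D_{11}&-I\end{bmatrix}[B_2^T\ 0\ D_{12}^T]_\perp<0.$$

These inequalities can have order up to $3n$, whereas those in (1) have the same order as $X$. The following lemma removes the discrepancy. Throughout, $\|\cdot\|$ is the spectral norm for matrices and the maximum norm for vectors.

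**Lemma 3.** *Suppose that $L_1,L_2$ in (1) are allowed to take values of order at most $d$, where $d\ge n$. For any $n'\ge10d$ one can construct, in time polynomial in $\mathcal L$ and $n'$, an instance of (1) of order $n'$ whose solution set maps continuously onto the given one.*

**Proof.** Put $e=n'-n\ge9d$ and $q=\lceil e/3\rceil$. Partition the new unknowns as

$$\hat X=\begin{bmatrix}X&Z\\ Z^T&X'\end{bmatrix},\qquad \hat Y=\begin{bmatrix}Y&*\\ *&Y'\end{bmatrix},$$

with $X,Y$ of order $n$. Arrange the $ne\le q^2$ entries of $Z$, together with zeros, in a $q\times q$ matrix $M$. Let $\tau$ be the $(1,2)$ entry of $X'$. Let $c$ be an integer Lipschitz constant of $L_1$, obtained by rounding up the sum of the magnitudes of its coefficients. Impose

$$L_1(X)+cq\tau I<0,\qquad \begin{bmatrix}\tau I&M\\ M^T&I\end{bmatrix}>0,\qquad L_2(Y)<0,\qquad \operatorname{tr}Y'<1.$$

The conditions on $\hat X$ have total order at most $d+2q\le n'$, and those on $\hat Y$ at most $d+1$. Trivial inequalities bring both orders to $n'$.

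Suppose these conditions hold with $\hat Y=\hat X^{-1}>0$. Then $(X')^{-1}\le Y'<I$ and $Y^{-1}=X-Z(X')^{-1}Z^T$. Hence $\|X-Y^{-1}\|\le\|M\|_F^2<q\tau$, so $(Y^{-1},Y)$ solves the given instance. Every solution arises in this way: take $Z=0$, and take $X'=2eI$ with a small $\tau>0$ inserted in positions $(1,2)$ and $(2,1)$. □

Our result for the control problem is as follows.

**Theorem 4.** *Given a 3-SAT instance with $m$ clauses, an integer $n_c\ge0$ in unary, and a rational $\eta\in(0,1)$, one can construct in polynomial time a plant (2) of size $n_0+n_c$ with $A$ Hurwitz. Here $n_0=O(\sqrt m)$ depends only on $m$, and:*

(i) *if the instance is satisfiable, some stabilizing controller of order $n_c$ gives $\|T\|_\infty\le\eta$;*

(ii) *otherwise, every stabilizing controller of order at most $n_c$ gives $\|T\|_\infty>1$.*

*For $n_c=0$ the same statement holds, with a modified plant, for the $H_2$ norm.*

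**Corollary 5.** *Consider stable plants of size $n$. Let $n_c$ be a fixed integer, or $\lfloor\lambda n\rfloor$ for a fixed rational $\lambda\in(0,1)$.*

(a) *The existence of an $H_\infty$ controller of order $n_c$ can be decided in time $2^{O(n^2)}\mathcal L^{O(1)}$.*

(b) *Under ETH there is $c>0$ such that no algorithm running in time $2^{cn^2}\mathcal L^{O(1)}$ decides this question, or estimates the optimal norm within a factor $2^n$. For $n_c=0$ these lower bounds also hold for the $H_2$ norm.*

(c) *The largest number of connected components of the set of static $H_\infty$ controllers is $2^{\Theta(n^2)}$.*

## 3. Proofs of Theorems 1 and 4

We first rewrite 3-SAT as one linear equation in signs. We then store the signs in a triangular matrix of order $O(\sqrt m)$, using nine matrix constraints. Finally we impose these constraints on a controller in separate frequency bands. The number of states stays $O(\sqrt m)$ because the number of bands does not depend on $m$.

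### 3.1. 3-SAT as a linear equation in signs

This step is standard. Attach a sign $x_p$ to each Boolean variable, and give its two literals the values $(1\pm x_p)/2$. Attach two further signs to each clause, with slack values $(1+x_p)/2$. At most $5m$ signs are used.

Let $f_j(x)$ be the sum of the three literal values of clause $j$, minus its two slack values, minus 1. The instance is satisfiable if and only if all $f_j$ vanish at some sign vector. At sign vectors each $f_j$ is an integer in $[-3,2]$, so they all vanish exactly when $2\sum_j4^jf_j=0$.

Let $a$ be the least integer for which

$$\Lambda=\{(i,j,k)\in\mathbb Z_{\ge0}^3:\ i+j+k=a\}$$

has at least $5m$ elements, and put $b=a+1$. Then $|\Lambda|=b(b+1)/2$ and $b=O(\sqrt m)$. After adding unused signs, we have an equation with integer coefficients

$$\sum_{p\in\Lambda}c_p\sigma_p=c_0,\qquad \sigma\in\{-1,1\}^\Lambda. \tag{3}$$

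Sections 3.2–3.4 apply to any equation of this form.

### 3.2. Many scalar products from one matrix product

Given a rational $\kappa\in(0,1]$, set

$$\bar c=1+\sum_{p\in\Lambda}|c_p|,\qquad \theta=\frac{\kappa}{100\bar c},\qquad \varepsilon=\frac\theta b,\qquad \rho=\varepsilon^{-a^2-2}.$$

Index the rows and columns of $b\times b$ matrices by $0,\dots,a$. The *triangle* is the set of positions whose two indices sum to at most $a$. Following Strassen [16], we split a square into functions of pairs of indices:

$$(i+j+k-a)^2=\alpha_{ij}+\beta_{jk}-\gamma_{ik}, \tag{4}$$

where

$$\alpha_{ij}=(i+j-a)^2,\qquad \beta_{jk}=2jk,\qquad \gamma_{ik}=2k(a-i)-k^2.$$

On the triangle, all three take values in $[0,a^2]$.

For $x,y\in\mathbb R^\Lambda$, define matrices that vanish outside the triangle by

$$F(x)_{ij}=\varepsilon^{\alpha_{ij}}x_p,\qquad G(y)_{jk}=\varepsilon^{\beta_{jk}}y_p,\qquad P_{ik}=\varepsilon^{\gamma_{ik}},\qquad W_{ij}=\varepsilon^{-\alpha_{ij}}c_p,$$

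where $p=(i,j,k)$ ranges over $\Lambda$. Note that $\operatorname{tr}W^TF(x)=\sum_pc_px_p$. Put

$$\mu(x,y)_p=\varepsilon^{-\gamma_{ik}}\big(F(x)G(y)\big)_{ik}.$$

By (4), the term with middle index $j'$ carries the factor $\varepsilon^{(j'-j)^2}$. Thus, with $\circ$ denoting the entrywise product,

$$\mu(x,y)=x\circ y+r(x,y),\qquad \|r(x,y)\|\le\theta\|x\|\|y\|. \tag{5}$$

Let $\mathbf 1$ be the vector of ones.

**Lemma 6.** (i) *For every sign vector $\sigma$ there are $x,y$ within $2\theta$ of $\sigma$ such that $\mu(x,\mathbf1)=\mu(\mathbf1,y)$ and $\mu(x,y)=\mathbf1$.*

(ii) *If $\|\mu(x,\mathbf1)-\mu(\mathbf1,y)\|\le\theta$ and $\|\mu(x,y)-\mathbf1\|\le\theta$, then $\big||x_p|-1\big|\le6\theta$ for all $p$.*

**Proof.** (i) With $x=\sigma+\xi$ and $y=\sigma+\zeta$, the equations read

$$\xi-\zeta=d_1:=r(\mathbf1,y)-r(x,\mathbf1),\qquad \xi+\zeta=d_2:=-\sigma\circ\big(\xi\circ\zeta+r(x,y)\big).$$

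Recall that $\theta\le0.01$. On the cube $\|\xi\|,\|\zeta\|\le2\theta$, (5) gives $\|d_1\|\le2.04\theta$ and $\|d_2\|\le1.09\theta$. The continuous map $(\xi,\zeta)\mapsto\frac12(d_2+d_1,d_2-d_1)$ therefore sends the cube into itself. Brouwer's theorem gives a fixed point.

(ii) Let $M=\max(\|x\|,\|y\|)$. By (5), $\|x-y\|\le\theta(1+2M)$ and $\|x\circ y-\mathbf1\|\le\theta(1+M^2)$. Consequently

$$|x_p^2-1|,\ |y_p^2-1|\le\theta(1+M+3M^2).$$

If $M\ge1$, this yields $M^2-1\le5\theta M^2$. So $M\le1.03$ in all cases, and $\big||x_p|-1\big|\le|x_p^2-1|\le6\theta$. □

Part (ii) assumes no bound on $x$ or $y$. We therefore need not enforce the different scales of the entries one at a time.

### 3.3. Nine matrix constraints

Define

$$S_+(M)_{ij}=\rho^{2(i+j-a)-1}M_{ij},\qquad S_-(M)_{ij}=\rho^{2(a-i-j)+1}M_{ij}.$$

The weights of $S_+$ are at most $1/\rho$ on the triangle and at least $\rho$ outside it. The reverse holds for $S_-$. Both maps have the form $M\mapsto UMV$ with diagonal $U,V$.

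Let $N_1$ have ones in positions $(i,i+1)$ and zeros elsewhere, and let $N_2=\operatorname{diag}(0,1,\dots,a)$. For $b\times b$ matrices $Z=(Z_1,\dots,Z_6)$, put

$$\begin{aligned}
e_0&=S_-(Z_1Z_2-P),& e_1&=S_-\big(Z_1G(\mathbf1)-F(\mathbf1)Z_2\big),\\
e_2&=S_+(Z_1),& e_3&=S_+(Z_2),\\
e_4&=\tfrac{\kappa}{2b}Z_1,& e_5&=\tfrac{\kappa}{2b}Z_2,\\
e_6&=\rho(Z_3-Z_4),& e_7&=\rho(Z_5-Z_6),
\end{aligned}$$

$$e_8=32b\Big(W^TZ_1-\frac{c_0}{b}I-N_1Z_3+Z_4N_1-N_2Z_5+Z_6N_2\Big).$$

Let $\operatorname{sg}(Z_1)$ be the vector whose component $p=(i,j,k)\in\Lambda$ is the sign of $(Z_1)_{ij}$.

**Lemma 7.** (i) *If $\sigma$ solves (3), there is $Z$ with $\operatorname{sg}(Z_1)=\sigma$, all $\|Z_t\|\le\rho$, and all $\|e_\ell\|\le\kappa$.*

(ii) *If all $\|e_\ell\|\le4$, then $Z_1$ has no zero entry on the triangle, and $\operatorname{sg}(Z_1)$ solves (3).*

**Proof.** (i) Take $Z_1=F(x)$ and $Z_2=G(y)$, with $x,y$ from Lemma 6(i). Their entries have magnitude at most 2, so $\|e_4\|,\|e_5\|\le\kappa$. The arguments of $S_-$ in $e_0,e_1$ vanish on the triangle and have entries of magnitude at most $4b$ elsewhere. Hence $e_0,\dots,e_3$ have norm at most $4b^2/\rho\le4\theta^2\le\kappa$.

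The matrix $M=W^TZ_1-b^{-1}\operatorname{tr}(W^TZ_1)I$ has trace zero. Let $Z_3=Z_4$ have the entry $M_{00}+\dots+M_{ii}$ in position $(i+1,i)$ for $i<a$, and zeros elsewhere. Let $Z_5=Z_6$ have zero diagonal and off-diagonal entries $M_{ij}/(i-j)$. Then $N_1Z_3-Z_4N_1$ is the diagonal part of $M$, and $N_2Z_5-Z_6N_2$ is its off-diagonal part. Thus $e_6=e_7=0$ and

$$\|e_8\|=32\Big|\sum_pc_p(x_p-\sigma_p)\Big|\le64\theta\bar c\le\kappa.$$

Finally, $\|Z_1\|,\|Z_2\|\le2b\le\rho$, and for $t\ge3$ we have $\|Z_t\|\le b\|M\|\le4b^2\bar c\,\varepsilon^{-a^2}\le\rho$.

(ii) The bounds on $e_4,e_5$ give $\|Z_1\|,\|Z_2\|\le8b/\kappa$. Let $F(x)$ and $G(y)$ be the parts of $Z_1$ and $Z_2$ on the triangle. By the bounds on $e_2,e_3$, the other entries have magnitude at most $4/\rho$. By the bounds on $e_0,e_1$, the entries of $F(x)G(y)-P$ and of $F(x)G(\mathbf1)-F(\mathbf1)G(y)$ on the triangle have magnitude at most

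$$\frac4\rho+2b\cdot\frac4\rho\cdot\frac{8b}\kappa\le\frac{68b^2}{\kappa\rho}=\frac{68\theta^2}{\kappa}\,\varepsilon^{a^2}\le\theta\varepsilon^{a^2}.$$

Lemma 6(ii) applies. So $\sigma=\operatorname{sg}(Z_1)$ is a sign vector, and $\|x-\sigma\|\le6\theta$.

Taking the trace of $e_8$ and using the bounds on $e_6,e_7$, we get

$$\Big|\sum_pc_px_p-c_0\Big|\le\frac18+\frac{4b^2}\rho\le\frac14.$$

The integer $\sum_pc_p\sigma_p-c_0$ thus has magnitude at most $\frac14+6\theta\bar c<1$, and so is zero. □

### 3.4. Construction of the plant

**Proof of Theorem 4.** Take $\kappa=\eta/(320b)$. The signals $u$ and $y$ will have six blocks of length $b$, followed by one block of length $n_c$. For $t\le6$, let $J_t$ be the $(6b+n_c)\times b$ matrix that inserts block $t$. For a matrix $M$ of order $6b+n_c$, write $M_{tt'}=J_t^TMJ_{t'}$. Put $J=J_1J_2^T$.

For $1\le\ell\le8$, write $e_\ell=E_\ell+\sum_tU_{\ell t}Z_tV_{\ell t}$, and set

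$$U_\ell=\sum_tU_{\ell t}J_t^T,\qquad V_\ell=\sum_tJ_tV_{\ell t}.$$

Write $e_0=E_0+U'Z_1Z_2V'$, and set $U_0=U'J_1^T$ and $V_0=J_2V'$. Choose an integer $R\ge\rho$ of polynomial bit length that bounds $\|U_\ell\|$ and $\|V_\ell\|$ for $0\le\ell\le8$. Note that $R\ge100b/\kappa$. Let

$$\Omega=R^5,\qquad \Gamma=\Omega^8,\qquad \delta=\Omega^{-4}.$$

Assign the indices $\ell=9,\dots,38$ to the thirty ordered pairs $t\ne t'$, with $E_\ell=0$, $U_\ell=\Omega J_t^T$ and $V_\ell=J_{t'}$. These constraints will keep the off-diagonal blocks of the gain small.

For $0\le\ell\le38$, put $s_\ell=\Gamma^\ell$, and define

$$g_\ell(s)=\frac{4s_\ell s}{(s+s_\ell)^2},\qquad h(s)=g_0(s)\prod_{\ell=1}^{38}\frac{s_\ell-s}{s_\ell+s},\qquad \Psi(s)=\operatorname{diag}\Big(0_{6b},\frac{\Gamma^6}{s+1}I_{n_c}\Big).$$

Then $g_\ell(s_\ell)=1$, $h(1)\in[\frac12,1]$, and $h(s_\ell)=0$ for $\ell\ge1$. On the imaginary axis, $|g_\ell|\le\min(2,\,4s_\ell/|s|,\,4|s|/s_\ell)$. Hence, on that axis,

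$$|g_\ell|\le2,\qquad |h|=|g_0|,\qquad |g_\ell g_{\ell'}|\le16/\Gamma\quad(\ell\ne\ell'). \tag{6}$$

With $h_0=h$ and $h_\ell=1$ for $\ell\ge1$, the plant is

$$\begin{aligned}
z_\ell&=g_\ell\,(h_\ell g_\ell E_\ell w_\ell+U_\ell u),\qquad 0\le\ell\le38,\\
z_*&=\delta u-\delta^2\Psi w_*,\\
y&=\sum_{\ell=0}^{38}g_\ell V_\ell w_\ell+\delta w_*+hJu.
\end{aligned}\tag{7}$$

Realize the filters as cascades of stable first order sections. The two uses of each $g_\ell$ take $156b$ states in all. Applying $h$ to $g_0w_0$ and to $J_2^Tu$ takes $80b$ states, and $\Psi$ takes $n_c$. There is no feedthrough from $u$ to $y$, and no signal has more than $45b+n_c$ components. We obtain a plant (2) of size $236b+n_c$ with $A$ Hurwitz. Its data are rational and computable in polynomial time.

For a controller with transfer matrix $\mathcal K(s)$, let $Q=\mathcal K(I-hJ\mathcal K)^{-1}$. The blocks of $T$ are

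$$\begin{gathered}
T_{\ell\ell}=g_\ell^2(h_\ell E_\ell+U_\ell QV_\ell),\qquad T_{\ell\ell'}=g_\ell g_{\ell'}U_\ell QV_{\ell'}\quad(\ell\ne\ell'),\\
T_{\ell*}=\delta g_\ell U_\ell Q,\qquad T_{*\ell}=\delta g_\ell QV_\ell,\qquad T_{**}=\delta^2(Q-\Psi).
\end{gathered}\tag{8}$$

Note that $U_\ell\Psi$, $\Psi V_\ell$, $J\Psi$ and $\Psi J$ are all zero.

*Step 1: a solution of (3) gives a controller.* Take $Z$ from Lemma 7(i). Put $K=\operatorname{diag}(Z_1,\dots,Z_6,0)$ and $\mathcal K=K+\Psi$, realized with $A_c=-I_{n_c}$. Since $JKJ=0$, we have $\det(I-hJ\mathcal K)=1$. The closed-loop characteristic polynomial is therefore $(s+1)^{n_c}\det(sI-A)$, which is Hurwitz. Moreover,

$$Q-\Psi=K+hKJK,$$

which has norm at most $3R^2\le\Omega$ on the imaginary axis. By (8),

$$T_{00}=g_0\,[g_0he_0],\qquad T_{\ell\ell}=g_\ell\,[g_\ell e_\ell+g_\ell hU_\ell KJKV_\ell]\quad(\ell\ge1), \tag{9}$$

where $e_\ell=0$ for $\ell\ge9$.

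By (6), each bracket in (9) has norm at most $4\kappa$ on the axis, because $16\Omega^3/\Gamma\le\kappa$. For $\ell\ne\ell'$ we have $\|T_{\ell\ell'}\|\le|g_\ell g_{\ell'}|\Omega^3\le\kappa$. The blocks involving $*$ have norm at most $2\delta\Omega^2\le\kappa$. There are $40\times40$ blocks, each of norm at most $8\kappa$, so $\|T\|_\infty\le320\kappa\le\eta$. This proves (i).

*Step 2: the controller states are used up by $\Psi$.* Suppose that a stabilizing controller of order at most $n_c$ gives $\|T\|_\infty\le1$. By the maximum principle,

$$\|T_{\ell\ell}(s_\ell)\|\le1,\qquad 0\le\ell\le38. \tag{10}$$

The formula for $T_{**}$ shows that $Q$ is analytic in the right half-plane, with $\|Q-\Psi\|\le\Gamma$ there.

Since $Q=\mathcal K(I+hJQ)$ and $h(s_1)=0$, the controller has no pole at $s_1$. Put $K=\mathcal K(s_1)=Q(s_1)$. In a minimal realization,

$$\mathcal K(s)-K=C_c\big[(sI-A_c)^{-1}-(s_1I-A_c)^{-1}\big]B_c$$

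has rank at most $n_c$. Hence so does

$$\Delta(s):=Q-K-hKJQ=(\mathcal K-K)(I+hJQ). \tag{11}$$

By continuity, this rank bound holds at every point of the right half-plane.

We claim that the leading $6b\times6b$ block of each $\Delta(s_\ell)$ has norm at most $\Omega^{-2}$. If $n_c=0$ or $\ell=1$, the block is zero. Otherwise, using $J\Psi=\Psi J=0$ and $|h(s_\ell)|\le1$, we can write

$$\Delta(s_\ell)=\Psi(s_\ell)-\Psi(s_1)+\Xi,\qquad \|\Xi\|\le2\Gamma+\Gamma^2\le3\Gamma^2.$$

Here $\Psi(s_\ell)-\Psi(s_1)=\operatorname{diag}(0,\varphi I_{n_c})$ with $|\varphi|\ge\Gamma^5/2$. The trailing $n_c\times n_c$ block of $\Delta(s_\ell)$ thus has an inverse of norm at most $4/\Gamma^5$. By the rank bound, its Schur complement is zero. The leading block therefore has norm at most $(3\Gamma^2)^2\cdot4/\Gamma^5=36/\Gamma\le\Omega^{-2}$, as claimed.

*Step 3: the controller gives a solution of (3).* Put $Z_t=K_{tt}$. For $\ell\ge1$ we have $Q(s_\ell)=K+\Delta(s_\ell)$, so (10) and the claim give

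$$\|E_\ell+U_\ell KV_\ell\|\le2.$$

The indices $\ell\ge9$ yield $\|K_{tt'}\|\le2/\Omega$ for $t\ne t'$. The indices $1\le\ell\le8$ then yield $\|e_\ell\|\le2+12R^2/\Omega\le4$. In particular, $\|Z_1\|,\|Z_2\|\le8b/\kappa\le R$.

At $s=s_0=1$, (11) gives

$$Q_{22}=Z_2+h(1)K_{21}Q_{22}+\Delta_{22},\qquad Q_{12}=K_{12}+h(1)Z_1Q_{22}+\Delta_{12}.$$

The first equation implies $\|Q_{22}\|\le2R$, and then $\|Q_{22}-Z_2\|\le5R/\Omega$. The second now implies $\|Q_{12}-h(1)Z_1Z_2\|\le6R^2/\Omega$. Since $T_{00}(1)=h(1)E_0+U'Q_{12}V'$, we obtain

$$h(1)\|e_0\|\le1+6R^4/\Omega\le2.$$

Thus $\|e_0\|\le4$, and $\operatorname{sg}(K_{11})$ solves (3) by Lemma 7(ii). This proves (ii).

*Step 4: the $H_2$ norm.* Let $n_c=0$. Delete $w_*$ and $z_*$, and rescale the other channels so that the closed loop has blocks $\tilde T_{\ell\ell'}=(s_\ell s_{\ell'})^{-1/4}T_{\ell\ell'}$. The scale factors are rational, and $\tilde T$ is strictly proper.

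Direct integration gives $\|g_\ell\|_2=2s_\ell^{1/2}$. For $\ell<\ell'$, the bound $|g_\ell g_{\ell'}|\le16s_\ell s_{\ell'}/(|s|^2+s_{\ell'}^2)$ on the axis gives

$$(s_\ell s_{\ell'})^{-1/4}\|g_\ell g_{\ell'}\|_2\le8\Gamma^{-3/4}=8\Omega^{-6}.$$

For the gain of Step 1, the estimates made there show that every block of $\tilde T$ has $H_2$ norm at most $8\kappa\sqrt b$. Hence $\|\tilde T\|_2\le\eta$.

Conversely, let a stabilizing static gain give $\|\tilde T\|_2\le1$. The Cauchy–Schwarz inequality, applied to the impulse response, gives $\|\tilde T(s)\|\le(2s)^{-1/2}$ for real $s>0$. So (10) holds. The poles of $Q$ are closed-loop poles, and $\Delta=0$ because the gain is static. Step 3 therefore applies. □

### 3.5. The complexity bounds

We use two results of real algebraic geometry. The existence of a real zero of a quartic integer polynomial in $k$ variables can be decided in time $2^{O(k)}$ times a polynomial in the coefficient length [14, Theorem 1.1]. The common real zero set of any family of polynomials of degree at most two in $k$ variables has at most $2\cdot3^{k-1}$ components [13].

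**Proof of Theorem 1(a), (b), (d) and Corollary 5.** *Upper bounds.* A symmetric matrix $M$ is positive definite if and only if $M=SS^T$ and $SS'=I$ for some square matrices $S,S'$. The solution set of (1) is therefore the projection of a set defined by quadratic equations in $O(n^2)$ variables. By Lemma 2, so is the set of static $H_\infty$ controllers. This gives the upper bounds on components. Summing the squares of the equations and clearing denominators gives Theorem 1(a). Corollary 5(a) follows in the same way after the controller states are adjoined.

*Lower bounds on time.* Apply Theorem 4 with $n_c=0$ and $\eta=\frac12$, and then Lemmas 2 and 3. The result is an equivalent instance of (1) with $n^2=O(m)$ and $\mathcal L=m^{O(1)}$. For small enough $c$, running time $2^{cn^2}\mathcal L^{O(1)}$ would contradict ETH. This proves Theorem 1(b).

For Corollary 5(b), choose $n$ with $n-n_c=n_0$. When $n_c=\lfloor\lambda n\rfloor$, such an $n\le n_0/(1-\lambda)$ exists because $n-\lfloor\lambda n\rfloor$ is unbounded and grows in steps of 0 or 1. Apply Theorem 4 with $\eta=2^{-2n-1}$. Again $n^2=O(m)$, and either a decision or an estimate within a factor $2^n$ distinguishes (i) from (ii).

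*Lower bounds on components.* Take all coefficients in (3) to be zero, with $n_c=0$ and $\eta=\frac12$. By Step 3, for every $H_\infty$ controller $K$ the block $K_{11}$ has no zero entry on the triangle. Hence $\operatorname{sg}(K_{11})$ is locally constant on the set of these controllers. By Step 1 it takes all $2^{b(b+1)/2}$ values. The plant has size $236b$, and decoupled stable states give any larger size. This proves Corollary 5(c).

Now let $(X,X^{-1})$ satisfy the inequalities of Lemma 2 for this plant. The gains with $\mathcal B(X,K)<0$ form a nonempty convex set, so they share one sign vector. A gain that works for $X$ also works near $X$. The sign vector is thus a locally constant function of $X$, and it takes all values. Lemma 3 transfers the bound to (1) for every order $n'\ge30\cdot236b$, which proves Theorem 1(d). □

### 3.6. Small coefficients

**Proof of Theorem 1(c).** We keep the functions $f_j$ of Section 3.1 and choose the other notation afresh. Behrend's construction [3] gives, in time polynomial in $a$, a set $S\subseteq\{1,\dots,a\}$ with $|S|\ge a2^{-O(\sqrt{\log a})}$ in which $d'+d''=2d$ forces $d'=d''=d$. Take the least $a$ with $a|S|\ge5m$. Then $a\le\sqrt m\,2^{O(\sqrt{\log m})}$.

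Index the signs, including unused ones, by pairs $p=(i,d)\in\{1,\dots,a\}\times S$. As in [15], define $3a\times3a$ matrices by

$$F_{i,i+d}=G_{i+d,i+2d}=x_{(i,d)},$$

with zeros elsewhere. A term $F_{i,i+d'}G_{i+d',i+2d}$ can be nonzero only if $d'$ and $2d-d'$ lie in $S$. Hence $(FG)_{i,i+2d}=x_{(i,d)}^2$. Put

$$n=9a,\qquad t=n^{-12},\qquad M(x)=\begin{bmatrix}0&F&0\\ F^T&0&G\\ 0&G^T&0\end{bmatrix}.$$

For $X,Y\in\mathbb R_s^n$, let $tx_p$ be entry $(i,i+d)$ of block $(1,2)$ of $X$. Let $t^2q_p$ be entry $(i,i+2d)$ of block $(1,3)$ of $Y$. Form two lists of affine functions:

- for $X$, the entries of $t^{-3}(X-I-tM(x))$, the numbers $x_p/(3n)$, and the numbers $2f_j(x)$;
- for $Y$, the numbers $100(q_p-1)$.

Arrange each list, together with zeros, in a $2n\times2n$ matrix, and require its norm to be less than 1. This is a linear matrix inequality of order $4n$. It forces each listed number to have magnitude below 1, and it holds whenever all magnitudes are at most $1/(3n)$.

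Suppose $X$ satisfies its inequality and $Y=X^{-1}$. Put $E=X-I$. Then $\|M(x)\|\le3n^2$, $\|E-tM(x)\|\le nt^3$, and $\|E\|\le4n^2t\le\frac12$. From $Y=I-E+E^2-E^3Y$ we get

$$\|Y-I+tM(x)-t^2M(x)^2\|\le130n^6t^3.$$

Block $(1,3)$ of $M(x)^2$ is $FG$. Since $n\ge9$, it follows that

$$|q_p-x_p^2|\le130n^{-6}\le\frac1{300n}. \tag{12}$$

If all $f_j$ vanish at a sign vector $\sigma$, then $X=I+tM(\sigma)>0$ satisfies its inequality, and by (12) so does $Y=X^{-1}$. Conversely, any solution has $|x_p^2-1|\le0.02$ and $|f_j(x)|<\frac12$. Rounding $x$ to signs changes each $f_j$ by at most $0.05$. The rounded values of the $f_j$ are integers, so they all vanish.

After multiplication by $3n$, both inequalities have integer coefficients of magnitude $n^{O(1)}$. Lemma 3 with $n'=40n$ preserves this property and gives the required instance. Its order satisfies $(n')^{2-\epsilon}=o(m)$ for every $\epsilon>0$, which gives the bound under ETH. □

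## 4. Conclusion

Under ETH, the worst-case cost of the matrix inequality problem (1) is $2^{\Theta(n^2)}$, up to factors polynomial in the input length. The same is true of $H_\infty$ output feedback for plants of size $n$, when the controller order is constant or a fixed proper fraction of $n$. No reformulation of these design problems can then improve on general algebraic methods by more than a constant factor in the exponent.

Two questions remain. Our plants are stable, so the result says nothing about stabilization alone, and we do not know whether static stabilization can be decided in time $2^{o(n^2)}\mathcal L^{O(1)}$. Also, for polynomially bounded data our bound covers only (1), and it loses a factor $2^{O(\sqrt{\log n})}$ in the exponent.
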